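# SWIFT without Spectra: Finite-Time Improvement via the Learning Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** SWIFT trains a denoiser on labels pushed away from the predictions of a frozen weak model. He et al. (2026) proved that, under population kernel gradient flow, a small push strictly lowers the error relative to ordinary training. Their proof establishes compactness of the kernel operator, diagonalizes it, and compares the predictors mode by mode. We prove the same theorem, under the same assumptions, without spectral theory. The inner product of the errors at two training times equals the risk at the time halfway between them. The first-order gain from SWIFT is therefore twice a drop in the ordinary learning curve, and both inequalities of the theorem follow from the strict decrease of that curve. The argument also expresses the exact range of helpful strengths through the curve and gives a sharp lower bound on that range that does not depend on the data.

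## 1 Introduction

A weak diffusion model can be used to improve a strong one. Autoguidance does so during sampling, by moving the strong prediction away from the weak one (Karras et al., 2024). SWIFT does so during training, by moving the regression label (He et al., 2026). The main theorem of He et al. says that, in a kernel model trained for a finite time, slightly shifted labels bring the predictor closer to the posterior mean than clean labels do.

To our knowledge, theirs is the only earlier proof of this theorem. It rests on an eigenfunction expansion, a standard tool in the study of early stopping (Yao et al., 2007; Ali et al., 2019). The statement, however, mentions no eigenvalues, which leads us to ask:

> *Does the benefit of extrapolation already follow from the fact that ordinary training keeps lowering its own risk?*

We show that it does. One claim of the theorem is that ordinary training has higher risk at the guide's time $T_g$ than at the final time $T$. The claim that extrapolation helps turns out to be the same comparison at the times $(T+T_g)/2$ and $T+T_g/2$.

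Our **contributions** are:

- **An elementary proof.** Once the training equation is solved, the full theorem follows by differentiating one squared norm and expanding another (Theorem 1; proof in Appendices A.1 and A.2).
- **An explicit window.** Five values of the learning curve determine which strengths help. We also bound this window from below using only the training times and a bound on the kernel (Corollary A.2).

## 2 Reading SWIFT from the Learning Curve

### 2.1 Preliminaries

Let $x_0$ be a clean sample and $x_t$ its noisy version. Ordinary training regresses on $x_0$ in order to approximate the posterior mean $\mathcal D^\star(x)=\mathbb E[x_0\mid x_t=x]$. SWIFT freezes the ordinary predictor at time $T_g$ as a guide $\mathcal D_{\rm weak}$. It then trains a new predictor for time $T$ on the label

$$y_\alpha=(1+\alpha)x_0-\alpha\,\mathcal D_{\rm weak}(x_t).$$

Write $R(\alpha)$ for the mean squared distance from the result to $\mathcal D^\star$. Write $r_s$ for $\mathcal D^\star$ minus the ordinary predictor at training time $s$. We call $\rho(s)=\|r_s\|^2$ the *learning curve*.

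### 2.2 Proposed Argument: Meeting at the Midpoint

In the kernel model of Section 4, three facts hold:

1. Unless training never moves, $\rho$ is strictly decreasing.
2. The error of SWIFT is $r_T-\alpha(r_{T_g}-r_{T+T_g})$.
3. Any two errors satisfy $\langle r_a,r_b\rangle=\rho\big(\tfrac{a+b}2\big)$.

The last two give

$$\boxed{\;R'(0)=2\Big[\rho\big(T+\tfrac{T_g}{2}\big)-\rho\big(\tfrac{T+T_g}{2}\big)\Big]\;}$$

and the first makes this negative.

## 3 From Kernel Modes to Checkpoints

### 3.1 Comparison with the Spectral Proof

We keep two routine steps of He et al.: deriving the training equation from the RKHS embedding, and expanding $R$ as a quadratic in $\alpha$. The substance of the theorem lies in its two strict inequalities, and there the proofs differ.

| Step | He et al. (their Appendices A.2–A.4) | This paper |
|---|---|---|
| Solve the training equation | Functional calculus | Power series |
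| Diagonalize the kernel operator | Hilbert–Schmidt bound, compactness, spectral theorem, null-space component | Not needed |
| Show that the guide is weaker | Sum over modes | $\rho'<0$ |
| Find the sign of the linear term of $R$ | Square roots of commuting operators, then Parseval's identity for strictness | $\rho'<0$ again |

Their proof could be shortened by omitting the square roots, but it would still rest on the spectral theorem. Ours uses only adjoints, the exponential series, and differentiation.

### 3.2 Comparison with Self-Distillation and Energy Methods

Refitting a residual goes back to twicing (Tukey, 1977) and $L_2$ boosting (Bühlmann and Yu, 2003). SWIFT can also be viewed as self-distillation with a negative weight on the teacher. For least-squares gradient flow on a finite sample, Wang et al. (2026, Section 2.3) write such a predictor as a signed combination of three checkpoints. Fact 2 is the population form of their identity. Their general criterion for a gain from combining checkpoints (Proposition 2) assumes that a cross term is nonzero, whereas here the sign of the cross term is what must be proved.

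The closest precedent for obtaining that sign from a risk curve is due to Dang et al. (2026, Theorem 2.2). In ridge regression, with one penalty shared by teacher and student, they show that the best mixing weight has sign opposite to the slope of the risk in the penalty. Roy et al. (2026) carry this rule to rectified flow. The boxed formula is a counterpart for population gradient flow with two different stopping times.

Facts 1 and 3 are classical. The first is an energy argument for the equation $r'=-\mathcal Lr$; see Miller (1975) and Johnsen (2018) for this method and its refinements. The third is a standard property of self-adjoint semigroups, familiar from reversible Markov processes. Our contribution is the observation that these facts suffice for the theorem. All three are proved below.

## 4 Why Extrapolation Lowers the Risk

We now give the setting and theorem of He et al. (2026, Assumption 1 and Theorem 1).

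**Assumption 1 (Population kernel training).** The pair $(x_0,x_t)$ has an arbitrary joint law with $x_0\in\mathbb R^d$ and $\mathbb E\|x_0\|_2^2<\infty$. The scalar kernel $\mathsf K$ is bounded, measurable, symmetric, and positive semidefinite, with RKHS $\mathcal H_{\mathsf K}$. Training on a label $y$ means running the gradient flow

$$\frac{du_s}{ds}=-\nabla_{\mathcal H_{\mathsf K}^d}\,\tfrac12\mathbb E\|u_s(x_t)-y\|_2^2,\qquad u_0=0. \tag{1}$$

Fix $0\le T_g<T<\infty$. Training on $x_0$ gives $\mathcal D_{\rm weak}$ at time $T_g$ and $\mathcal D_{\rm base}$ at time $T$. Training on $y_\alpha$ gives $\mathcal D^{(\alpha)}_{\rm SWIFT}$ at time $T$.

**Risk and response.** Let $P$ be the law of $x_t$. Unmarked norms and inner products, and equalities between predictors, refer to $\mathcal H_2=L^2(P;\mathbb R^d)$. Set

$$(\mathcal Lv)(x)=\int\mathsf K(x,x')v(x')\,dP(x'),\qquad H_s=I-e^{-s\mathcal L},\qquad R(\alpha)=\big\|\mathcal D^{(\alpha)}_{\rm SWIFT}-\mathcal D^\star\big\|^2 .$$

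**Theorem 1 (Finite-time improvement; He et al., 2026).** *Under Assumption 1,*

$$\mathcal D_{\rm weak}=H_{T_g}\mathcal D^\star,\qquad \mathcal D_{\rm base}=H_T\mathcal D^\star,\qquad \mathcal D^{(\alpha)}_{\rm SWIFT}=H_T\big[(1+\alpha)\mathcal D^\star-\alpha\mathcal D_{\rm weak}\big]. \tag{2}$$

*If $H_T\mathcal D^\star\neq0$, then:*

*(a) $\|\mathcal D_{\rm weak}-\mathcal D^\star\|^2>\|\mathcal D_{\rm base}-\mathcal D^\star\|^2$;*

*(b) there is an $\alpha^\star>0$ such that $R(\alpha)<R(0)$ for all $0<\alpha<\alpha^\star$.*

The proof is in Appendices A.1 and A.2. Corollary A.2 then identifies the largest valid threshold as

$$\alpha^\star=2\,\frac{\rho\big(\frac{T+T_g}2\big)-\rho\big(T+\frac{T_g}2\big)}{\rho(T_g)-2\rho\big(T_g+\frac T2\big)+\rho(T_g+T)}. \tag{3}$$

Shifting or rescaling $\rho$ leaves this ratio unchanged. It can therefore be computed from the population loss of one ordinary run continued to time $T+T_g$, without knowing $\mathcal D^\star$.

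## 5 Conclusion

In the population kernel model, the inner products between the errors of ordinary checkpoints are values of the learning curve. The weakness of the guide and the benefit of extrapolating away from it both follow from the strict decrease of that curve.

## AI use statement

This paper, including its proofs, was written by an AI model.

## Appendix A: Proofs and Extensions

**Overview.** Appendices A.1 and A.2 contain the entire proof of Theorem 1. Appendices A.3 and A.4 give further consequences, which that proof does not use.

For a bounded operator $\mathcal L$ and real $s$, we define $e^{s\mathcal L}$ by its norm-convergent power series. Working term by term shows that $e^{a\mathcal L}e^{b\mathcal L}=e^{(a+b)\mathcal L}$, that $\frac d{ds}e^{s\mathcal L}=\mathcal Le^{s\mathcal L}=e^{s\mathcal L}\mathcal L$, and that $e^{s\mathcal L}$ is self-adjoint whenever $\mathcal L$ is.

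### A.1 Solving the training equation

This step is standard and also appears in He et al. Let $J:\mathcal H_{\mathsf K}^d\to\mathcal H_2$ send a function to its $L^2$ class.

**Lemma A.1 (Solution of the flow).** *The map $J$ is bounded and $\mathcal L=JJ^*$, so $\mathcal L$ is bounded and self-adjoint. If $y$ is square integrable and $g(x)=\mathbb E[y\mid x_t=x]$, the solution of (1) satisfies $Ju_s=H_sg$.*

*Proof.* Each $u\in\mathcal H_{\mathsf K}^d$ is measurable, being a pointwise limit of finite combinations of kernel sections. It satisfies $\|u(x)\|_2^2\le\mathsf K(x,x)\|u\|^2_{\mathcal H_{\mathsf K}^d}$, so $\|J\|^2\le\sup_x\mathsf K(x,x)$. For $v\in\mathcal H_2$ and the $i$th coordinate vector $e_i$, the reproducing property gives

$$(J^*v)_i(x)=\langle J^*v,\mathsf K(x,\cdot)e_i\rangle_{\mathcal H_{\mathsf K}^d}=\langle v,\mathsf K(x,\cdot)e_i\rangle=(\mathcal Lv)_i(x).$$

Hence $\mathcal L=JJ^*$.

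Since $y-g(x_t)$ is orthogonal to all square-integrable functions of $x_t$, the loss in (1) is $\frac12\|Ju-g\|^2$ plus a constant. Thus (1) reads $u_s'=J^*(g-Ju_s)$. This linear equation has bounded coefficients and hence a unique solution. The residual $w_s=g-Ju_s$ obeys $w_s'=-\mathcal Lw_s$, so $e^{s\mathcal L}w_s$ is constant and equal to $w_0=g$. Therefore $Ju_s=g-e^{-s\mathcal L}g$. ∎

### A.2 Proof of Theorem 1

The labels $x_0$ and $y_\alpha$ are square integrable, with conditional means $\mathcal D^\star$ and $(1+\alpha)\mathcal D^\star-\alpha\mathcal D_{\rm weak}$. So Lemma A.1 gives (2). Now suppose $H_T\mathcal D^\star\ne0$, and put

$$r_s=e^{-s\mathcal L}\mathcal D^\star,\qquad \rho(s)=\|r_s\|^2 .$$

**(a)** Differentiating gives

$$\rho'(s)=-2\langle r_s,\mathcal Lr_s\rangle=-2\|J^*r_s\|^2_{\mathcal H_{\mathsf K}^d}. \tag{A.1}$$

If this vanished at some $s$, then $\mathcal L\mathcal D^\star=e^{s\mathcal L}JJ^*r_s=0$, and the power series would give $H_T\mathcal D^\star=0$. So $\rho$ is strictly decreasing. In particular $\rho(T_g)>\rho(T)$, which is (a).

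**(b)** By self-adjointness, $\langle r_a,r_b\rangle=\langle\mathcal D^\star,e^{-(a+b)\mathcal L}\mathcal D^\star\rangle$ depends only on $a+b$. Hence

$$\langle r_a,r_b\rangle=\rho\big(\tfrac{a+b}2\big). \tag{A.2}$$

By (2), $\mathcal D^\star-\mathcal D^{(\alpha)}_{\rm SWIFT}=r_T-\alpha q$, where $q=H_Tr_{T_g}=r_{T_g}-r_{T+T_g}$. Since $\rho$ is strictly decreasing and $T>0$,

$$\langle r_T,q\rangle=\rho\big(\tfrac{T+T_g}2\big)-\rho\big(\tfrac{2T+T_g}2\big)>0 .$$

In particular $q\ne0$, and

$$R(\alpha)-R(0)=-2\alpha\langle r_T,q\rangle+\alpha^2\|q\|^2$$

is negative exactly when $0<\alpha<\alpha^\star:=2\langle r_T,q\rangle/\|q\|^2$. ∎

### A.3 The improvement window

**Corollary A.2 (Exact window and a sharp bound).** *Under Assumption 1, suppose $H_T\mathcal D^\star\ne0$. Then $R(\alpha)<R(0)$ if and only if $0<\alpha<\alpha^\star$, with $\alpha^\star$ given by (3). For any $\kappa\ge\|J\|^2$, for example $\kappa=\sup_x\mathsf K(x,x)$,*

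$$\alpha^\star\ \ge\ \frac{2e^{-\kappa(T-T_g)}}{1-e^{-\kappa T}} .$$

*Equality holds when $\mathsf K\equiv\kappa>0$ and $\mathbb Ex_0\neq0$.*

*Proof.* Let $\delta(s)=\rho(s)-\rho(s+T/2)>0$. By (A.2),

$$\langle r_T,q\rangle=\delta\big(\tfrac{T+T_g}2\big),\qquad \|q\|^2=\delta(T_g)-\delta\big(T_g+\tfrac T2\big),$$

which gives (3). By (A.1),

$$\rho''(s)=4\|JJ^*r_s\|^2\le4\kappa\|J^*r_s\|^2_{\mathcal H_{\mathsf K}^d}=-2\kappa\rho'(s).$$

Thus $\rho'+2\kappa\rho$ is nonincreasing. Comparing its values at $s$ and $s+T/2$ gives $\delta'+2\kappa\delta\ge0$, so $e^{2\kappa s}\delta(s)$ is nondecreasing. It follows that

$$\langle r_T,q\rangle\ge e^{-\kappa(T-T_g)}\delta(T_g),\qquad \|q\|^2\le(1-e^{-\kappa T})\,\delta(T_g),$$

and dividing proves the bound.

If $\mathsf K\equiv\kappa$ and $m=\mathbb Ex_0\ne0$, then $r_s=(\mathcal D^\star-m)+e^{-\kappa s}m$, and the two terms are orthogonal. So $e^{2\kappa s}\delta(s)$ is constant and both estimates are equalities. ∎

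### A.4 Projected guides

He et al. also apply their comparison of commuting operators to a guide of reduced rank (their Appendix A.6). The midpoint argument covers this case as well.

**Corollary A.3 (Projected guide; He et al., 2026).** *Let $\Pi$ be an orthogonal projection on $\mathcal H_2$ that commutes with $\mathcal L$. Replace the guide by $\Pi H_{T_g}\mathcal D^\star$, and allow any finite $T_g\ge0$ and $T>0$. If $H_T\mathcal D^\star\ne0$, the strengths with $R(\alpha)<R(0)$ form a nonempty interval $(0,\alpha^\star)$.*

*Proof.* Put $f_1=\Pi\mathcal D^\star$, $f_2=\mathcal D^\star-f_1$, $\tau_1=T_g$, and $\tau_2=0$. The error of the guide is $\sum_ie^{-\tau_i\mathcal L}f_i$. The ranges of $\Pi$ and $I-\Pi$ are orthogonal and invariant under $e^{-s\mathcal L}$, so Lemma A.1 gives

$$R(\alpha)=\sum_{i=1}^2\big\|e^{-T\mathcal L}f_i-\alpha H_Te^{-\tau_i\mathcal L}f_i\big\|^2 .$$

Equations (A.1) and (A.2) hold with any element of $\mathcal H_2$ in place of $\mathcal D^\star$. With $\rho_i(s)=\|e^{-s\mathcal L}f_i\|^2$, we obtain

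$$R'(0)=2\sum_{i=1}^2\Big[\rho_i\big(T+\tfrac{\tau_i}2\big)-\rho_i\big(\tfrac{T+\tau_i}2\big)\Big].$$

Both curves are nonincreasing. At least one $f_i$ has $H_Tf_i\ne0$, and its curve is strictly decreasing by the argument for (a). So $R$ is a nonnegative quadratic with $R'(0)<0$, which proves the claim. ∎

### A.5 Scope

Like the original theorem, these results concern population squared error at one noise level with a fixed kernel. Identity (A.2) needs the training operator to be self-adjoint for the inner product in which risk is measured. This generally fails when training uses a finite sample and risk is measured on fresh data. We make no claim about that setting, about feature learning, or about sample quality.
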